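\documentclass{article}
\usepackage[papersize={8.5in,11in},margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\Pool}{\mathcal{P}}

\begin{document}
\title{The Matthew Effect in Computation Contests at Every Difficulty:\\
Sharp Gaps, All Pure Pooling Equilibria,\\ and the Rate of Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computation contest of Zeng and Zuo, in which $m$ players independently search a continuum of candidates, without replacement, for one of $n$ solutions. Zeng and Zuo showed that stronger players earn more per unit of power, that the winning probabilities are within $\widetilde O(1/n)$ of the power shares for fixed $m$, and that their pool choosing game has a centralized equilibrium.

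We strengthen these results for all $m$ and $n$. The advantage of a stronger player is determined up to absolute constants. The total variation distance from proportionality is at most $4/(27n)$, and $4/27$ is optimal. Unless the game consists of two equal players, the centralized equilibria of Zeng and Zuo are its \emph{only} pure equilibria in which any pool is used, and random better responses reach one of them almost surely from every profile that uses a pool. Finally, if the contest is repeated with fixed $n$ and no pooling, and every win adds a fixed amount of power, then almost surely one player's share tends to one, while each other player's power after $k$ rounds is asymptotic to a positive multiple of $k^{n/(n+1)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A computation contest is a race of brute force searches. The players test candidates at different speeds, and the whole prize goes to whoever hits a solution first. Proof-of-work mining \citep{nakamoto} is the motivating example, and the usual model of it lets each player win with probability equal to his share of the computational power.

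\citet{zengzuo} pointed out that this is only an approximation when the number $n$ of solutions is fixed. A player never tests a candidate twice, so each failure improves his odds on the next trial, and a fast player accumulates this benefit sooner. With one solution, a player who holds $2/3$ of the power beats a single rival with probability $3/4$. They proved that a stronger player always has the higher return per unit of power, which they called the Matthew effect. They also exhibited an equilibrium of a pool choosing game in which one party holds at least half of the power.

These results show that centralization is possible, and leave open whether it is forced. The pool choosing game might have other equilibria, with several rival pools or several large independent players. Under reinvestment, the advantage of the leader vanishes near a tie, where it has to compete with luck. Finally, the known error bound $O(n^{-1}(\ln n)^{m+2})$ deteriorates with the number $m$ of players and has no matching lower bound. We settle these three points.

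\subsection{Our contribution}
All results concern the model of \citet{zengzuo}, recalled in Section~\ref{sec:prelim}, and hold for every $n\ge1$.
\begin{itemize}
\item We make the Matthew effect quantitative. Up to absolute constants, two players' returns per unit of share differ by the difference of their shares divided by $n$ (Theorem~\ref{thm:matthew}). The total variation distance from proportionality is at most $4/(27n)$, whatever the number of players. We find the optimal constant for each $m$, the order of the distance for each instance, and the first-order correction (Theorem~\ref{thm:gap}).

\item We find all pure Nash equilibria of the pool choosing game (Theorem~\ref{thm:eq}). Leave aside the game of two equal players and the profile in which nobody uses a pool. Then every pure equilibrium has a pool or a player with at least half of the power, and with strictly more unless some player's share is exactly $1/2$. Such an equilibrium can be reached by at most $m$ better responses. The main step is an inequality showing that a player gains from any merger as long as some rival outside it is at least as strong as he is (Lemma~\ref{lem:merge}).

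\item For the repeated contest with fixed $n$, no pooling and a fixed increment of power per win, we prove that one player dominates almost surely. After $k$ rounds, each other share is asymptotic to a positive random multiple of $k^{-1/(n+1)}$ (Theorem~\ref{thm:dominance}). More solutions thus delay dominance, but no fixed number of them prevents it.
\end{itemize}

\subsection{Related work}
The closest work is \citet{zengzuo}. Our Theorems~\ref{thm:matthew}, \ref{thm:gap} and~\ref{thm:eq} strengthen their Theorems 2, 11 and 4, respectively. The equilibria in our list were all identified by them; our contribution is that the list is complete and that better responses lead to it. They prove their pooling results for $n=1$ and state the extension to larger $n$ as a claim, so we also verify those equilibria for all $n$. They argue for eventual dominance informally, using expected increments.

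The case $n=1$ coincides with the block lottery of the proof-of-stake system Nxt. \citet{popov} computed winning probabilities for that lottery and studied the splitting of accounts. \citet[Theorem 4.9]{huang} proved by stochastic approximation that, with two miners and reinvestment, a miner's share converges to $0$ or $1$ almost surely. This is the case $m=2$, $n=1$ of the dominance statement in Theorem~\ref{thm:dominance}, without the rate. \citet{gottfried} obtain detailed asymptotics for urns in which each color is drawn with probability proportional to a function of its own count. In our process the return of a player depends on all the shares.

We borrow several standard tools: hazard rates from the theory of competing risks, the replicator equation of \citet{taylor}, weak acyclicity in the spirit of \citet{young}, and martingale and comparison arguments for P\'olya urns, for which see \citet{pemantle}.

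\section{Preliminaries}\label{sec:prelim}

Following \citet{zengzuo}, we index the candidates by $[0,1]$, which idealizes a large finite candidate set.
\begin{itemize}
\item There are $m\ge2$ players and $n\ge1$ solutions. Player $i$ has computational power $x_i>0$.
\item In each player's search order, the solutions sit at $n$ independent uniform positions, independently across players. Hence the first success times $T_1,\dots,T_m$ are independent, with $\Pr[T_i>t]=(1-x_it)_+^n$, where $z_+=\max\{z,0\}$.
\item The player with the smallest $T_i$ receives reward $1$.
\end{itemize}
The winning probabilities $p_i$ do not change when all powers are scaled by a common factor. We therefore assume $\sum_i x_i=1$ and also call $x_i$ the \emph{share} of player $i$. His \emph{efficiency} is $e_i=p_i/x_i$, so that $\sum_i x_ie_i=1$. Conditioning on $T_i$ gives\footnote{This is Theorem 9 of \citet{zengzuo}, with the factor $n$ from the density of $T_i$ restored.}
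\begin{equation}\label{eq:eff}
e_i=n\int_0^{1/x_{\max}}\frac{\pi(t)^n}{1-x_it}\ud t,
\qquad \pi(t)=\prod_{j=1}^m(1-x_jt),\qquad x_{\max}=\max_j x_j .
\end{equation}
We will use that $\pi(t)\ge1-t$ on $[0,1]$ and $\pi(t)\le e^{-t}$ on $[0,1/x_{\max}]$. For a set $A$ of players write $x_A=\sum_{i\in A}x_i$, and likewise for other vectors. The distance from proportionality is
\[
\gap_n(\x)=\max_A\,(p_A-x_A)=\tfrac12\|\p-\x\|_1 .
\]

\paragraph{Pooling}
The members of a pool do not duplicate each other's work. A pool thus acts as one player whose power is the sum of theirs, and it divides its reward in proportion to power. A \emph{team} is a nonempty pool or an independent player. The expected reward of player $i$ is $x_i$ times the efficiency of his team in the contest among the teams.

\paragraph{Reinvestment}
In the repeated contest there are no pools, each round is a fresh contest with $n$ solutions, and the power of the winner increases by a fixed amount, which we take as the unit. We write $X_i(k)$ for the power of player $i$ after $k$ rounds, $S_k=\sum_iX_i(k)=S_0+k$ for the total, and $x_i(k)=X_i(k)/S_k$ for his share. The initial powers are arbitrary positive reals.

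\section{The Single-Round Case}\label{sec:single}

\subsection{Warmup: two players}

Let $\x=(1/3,2/3)$. If nobody has succeeded by time $t$, the players succeed at rates $n/(3-t)$ and $2n/(3-2t)$. Given that the contest ends at time $t$, the stronger player is therefore the winner with probability $(6-2t)/(9-4t)$. This function rises from $2/3$ to $1$ and does not depend on $n$. The number of solutions only determines how early it is evaluated.

\subsection{$m$ players}

In general, these conditional probabilities follow a replicator equation. For a probability vector $\q$ put
\[
H(\q)=\sum_jq_j^2,\qquad F_i(\q)=q_i\bigl(q_i-H(\q)\bigr).
\]

\begin{lemma}\label{lem:flow}
There is a smooth path $\q(u)$, $u\ge0$, of positive probability vectors, not depending on $n$, such that $\q(0)=\x$, $\dot\q=F(\q)$, and
\[
\p=\E\bigl[\q(U/n)\bigr],
\]
where $U$ is exponential with mean $1$. If $x_i>x_j$, then $q_i(u)>q_j(u)$ for all $u$.
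\end{lemma}
\begin{proof}
Let $h_i(t)=x_i/(1-x_it)$ and $h=\sum_ih_i$. The function $u=-\ln\pi(t)$ has derivative $h$ and maps $[0,1/x_{\max})$ increasingly onto $[0,\infty)$. Regard $q_i=h_i/h$ as a function of $u$. Then $\q(0)=\x$, and the $q_i$ are ordered as the $x_i$ are. By \eqref{eq:eff}, $p_i=\int_0^\infty q_i(u)\,ne^{-nu}\ud u$. Finally, $h_i'=h_i^2$ gives
\[
\frac{\mathrm d q_i}{\mathrm d u}
=\frac1h\Bigl(\frac{h_i^2}{h}-\frac{h_i\sum_jh_j^2}{h^2}\Bigr)=F_i(\q).\qedhere
\]
\end{proof}

\subsubsection{The Matthew Effect}

\citet{zengzuo} determined the sign of $e_j-e_i$. The next theorem determines its size.

\begin{theorem}[Quantitative Matthew Effect]\label{thm:matthew}
If $x_i<x_j$, then
\[
\frac{n}{(n+1)(n+2)}\,(x_j-x_i)\;\le\; e_j-e_i\;\le\;\frac6n\,(x_j-x_i).
\]
The constant on the left is at least $1/(6n)$, and it is best possible for every $n\ge1$ and $m\ge3$.
\end{theorem}
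\begin{proof}
By \eqref{eq:eff}, $e_j-e_i=(x_j-x_i)\kappa$, where
\[
\kappa=n\int_0^{1/x_{\max}}t\,\pi(t)^{n-1}\prod_{l\ne i,j}(1-x_lt)\ud t .
\]
The integrand is at least $t\pi(t)^n$. Hence $\kappa\ge n\int_0^1t(1-t)^n\ud t=n/((n+1)(n+2))$. By bounded convergence, $\kappa$ tends to this value when the share of a third player tends to $1$.

If $n\ge2$, then $\kappa\le n\int_0^\infty te^{-(n-1)t}\ud t=n/(n-1)^2\le4/n$. If $n=1$, put $\sigma=x_i+x_j$. The integrand is at most $te^{-(1-\sigma)t}$, and $1/x_{\max}\le2/\sigma$. Thus
\[
\kappa\le\min\{2\sigma^{-2},(1-\sigma)^{-2}\}\le(1+\sqrt2)^2<6.\qedhere
\]
\end{proof}

\subsubsection{The Distance from Proportionality}

Define
\[
c_m=\max_{0\le s\le1}\ s(1-s)\Bigl(s-\frac{1-s}{m-1}\Bigr),
\qquad G(\x)=\sum_{i<j}x_ix_j|x_i-x_j| .
\]
The constants $c_m$ increase from $c_2=1/(6\sqrt3)$ to the limit $\max_{s}s^2(1-s)=4/27$.

\begin{theorem}[Sharp Gap]\label{thm:gap}
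For all $m\ge2$, $n\ge1$ and all shares $\x$, the following hold.
\begin{itemize}
\item[(a)] $\gap_n(\x)\le c_m/n<4/(27n)$.
\item[(b)] $\|\p-\x-F(\x)/n\|_1\le1/n^2$.
\item[(c)] $G(\x)/(12n)\le\gap_n(\x)\le6G(\x)/n$.
\item[(d)] $\gap_{n+1}(\x)<\gap_n(\x)$, unless all shares are equal.
\end{itemize}
For each $m$ there is an $\x$ with $\gap_n(\x)\ge c_m/n-1/(2n^2)$ for all $n$. In particular, $c_m$ is the best constant valid for all $n$, and $4/27$ is the best constant valid for all $m$ and $n$.
\end{theorem}
\begin{proof}
(a) Let $\q$ be a probability vector, $A$ a nonempty proper set of players, and $s=q_A$. Then
\begin{equation}\label{eq:FA}
F_A(\q)=(1-s)\sum_{i\in A}q_i^2-s\sum_{j\notin A}q_j^2
=\sum_{i\in A,\,j\notin A}q_iq_j(q_i-q_j).
\end{equation}
Since $\sum_{i\in A}q_i^2\le s^2$ and $\sum_{j\notin A}q_j^2\ge(1-s)^2/(m-1)$, we get $F_A(\q)\le c_m$. The coordinates of $F$ sum to zero, so $\|F(\q)\|_1\le2c_m$. For a smooth bounded $\phi$ with bounded derivative, integration by parts gives
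\begin{equation}\label{eq:parts}
\E[\phi(U/n)]=\phi(0)+\tfrac1n\E[\phi'(U/n)].
\end{equation}
With Lemma~\ref{lem:flow}, this yields $\p-\x=\frac1n\E[F(\q(U/n))]$, and (a) follows.

(b) Along the path $\q(u)$ write $H=H(\q)$ and $V=\sum_iq_i(q_i-H)^2=\sum_iq_i^3-H^2$. Then $0\le V\le H^{3/2}-H^2\le27/256$. Differentiation gives $\dot H=2V$ and
\[
\ddot q_i=2q_i(q_i-H)^2+HF_i(\q)-2Vq_i .
\]
Hence $\|\ddot\q\|_1\le4V+\|F(\q)\|_1\le27/64+8/27<1$. Applying \eqref{eq:parts} twice, we obtain $\p=\x+F(\x)/n+\E[\ddot\q(U/n)]/n^2$, which proves (b).

(c) Let $Z=\sum_{i,j}x_ix_j|e_i-e_j|$. We have $\sum_ix_i|e_i-1|=2\gap_n$ and $\sum_jx_je_j=1$, so the triangle inequality gives $2\gap_n\le Z\le4\gap_n$. By Theorem~\ref{thm:matthew}, $G/(3n)\le Z\le12G/n$.

(d) With $n+1$ solutions, the gap is attained by $A=\{i:e_i>1\}$. By Theorem~\ref{thm:matthew}, this set is nonempty and proper, and $x_i>x_j$ whenever $i\in A$ and $j\notin A$. By \eqref{eq:FA} and Lemma~\ref{lem:flow}, $q_A(u)$ is strictly increasing. Therefore
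\[
\gap_n\ge\E[q_A(U/n)]-x_A>\E[q_A(U/(n+1))]-x_A=\gap_{n+1}.
\]

For the last claim, give one player a share $s\in(0,1)$ that attains $c_m$ and split the rest equally. By \eqref{eq:FA}, $\|F(\x)\|_1=2c_m$. Now apply (b).
\end{proof}

\section{Pooling Incentives}\label{sec:pooling}

In this section the players are ordered so that $x_1\le\dots\le x_m$.

\begin{definition}[Pool choosing game, \citealp{zengzuo}]
Each player selects one of the pools $\Pool_1,\dots,\Pool_m$ or the action $\bot$ of staying independent. His utility is his expected reward in the contest among the resulting teams.
\end{definition}

A player who is alone in a pool can be joined by others, whereas a player who chooses $\bot$ cannot. A \emph{better response} is a change of action that strictly increases the mover's utility. With two equal players, every profile gives both of them $1/2$, so every profile is an equilibrium. The following theorem covers all other games.

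\begin{theorem}[All Pure Equilibria]\label{thm:eq}
Let $n\ge1$ and suppose that $\x\ne(1/2,1/2)$. The pure Nash equilibria are exactly the following profiles.
\begin{itemize}
\item[(E0)] All players are independent.
\item[(E1)] All players are in one pool, provided that $x_m\le1/2$.
\item[(E2)] Player $m$ is independent and all others are in one pool, provided that $x_m\ge1/2$.
\end{itemize}
From every profile other than (E0), some sequence of at most $m$ better responses leads to (E1) or (E2).
\end{theorem}

We first establish two lemmas. One rules out two rival pools, and the other rules out two independent players next to a pool.

\subsection{Incentive Analysis}

The first lemma extends the averaging argument in Theorem 6 of \citet{zengzuo} to a mover who may leave teammates behind.

\begin{lemma}\label{lem:transfer}
Suppose that a player of power $w$ moves from a team of power $a$, which includes him, to a different team of power $b\ge a$. Then his utility strictly increases, unless $w=a=b=1/2$.
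\end{lemma}
\begin{proof}
Let $P$ and $P'$ be the combined winning probabilities of the two teams before and after the move. The probability that neither has succeeded by time $t$ changes from
\[
\bigl[(1-at)_+(1-bt)_+\bigr]^n\quad\text{to}\quad
\bigl[(1-(a-w)t)_+(1-(b+w)t)_+\bigr]^n .
\]
For $0<t<1/(b+w)$, the first bracket exceeds the second by $w(b-a+w)t^2>0$. For larger $t$, the second bracket is zero. Thus $P'\ge P$. The inequality is strict if there are other teams, since their first success time has a positive density near zero.

Let $e$ and $e'$ be the efficiencies of the mover's team before and after the move. He belongs to the weaker of the two teams before, and to the stronger one afterwards. By Theorem~\ref{thm:matthew},
\[
e\le\frac{P}{a+b}\le\frac{P'}{a+b}\le e'.
\]
The first inequality is strict if $a<b$, the second if $a+b<1$, and the third if $w<a$. One of these holds unless $w=a=b=1/2$.
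\end{proof}

Joining a \emph{weaker} team is more delicate, because the mover then shares his reward with less efficient partners. Lemma 8 of \citet{zengzuo} shows that merging powers $a$ and $b$ pays when some third team has power at least $a+b$. That hypothesis fails for two large, nearly equal independent players next to a small pool, which is a case we must exclude. We lower the threshold to $a$.

\begin{lemma}\label{lem:merge}
Consider three distinct teams of powers $a$, $b$ and $c$, with $c\ge a$, together with any number of further teams. If the first two merge, the efficiency of the merged team strictly exceeds the former efficiency of the first team.
\end{lemma}

The threshold cannot be replaced by $\theta a$ for any fixed $\theta<1$. Indeed, by Theorem~\ref{thm:gap}(b), the change in efficiency is $b(1-2a)/n+O(n^{-2})$. With three teams this is negative for large $n$ as soon as $a>b+c$.

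The proof reduces to the case of three teams with $c=a$, using the two facts below. For $0<b<1$ and $0\le t<1$, define
\[
g(t)=\mathbf 1\Bigl[t<\tfrac1{1+b}\Bigr]\bigl(1-(1+b)t\bigr)^{n-1}-(1-t)^{n-1}(1-bt)^n .
\]

\begin{lemma}\label{lem:cross}
There is a $t_0\in(0,1)$ such that $g>0$ on $(0,t_0)$ and $g<0$ on $(t_0,1)$.
\end{lemma}

\begin{lemma}\label{lem:three}
$\int_0^1g(t)(1-t)^n\ud t>0$.
\end{lemma}

Both are proved in Section~\ref{sec:proofs}.

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
If $b\ge a$, treat the first team as a single player and apply Lemma~\ref{lem:transfer}. Its exceptional case is excluded by the presence of a third team.

Suppose that $b<a$. Divide all powers by $a$. This multiplies every ratio of winning probability to power by the same positive constant, and \eqref{eq:eff} remains valid for these ratios. We may thus assume that $b<a=1\le c$. Let $R(t)$ be the probability that none of the teams outside the merger has succeeded by time $t$. It vanishes for $t\ge1$, and by \eqref{eq:eff} the change in efficiency is $n\int_0^1g(t)R(t)\ud t$.

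On $[0,1)$, the function $\rho(t)=R(t)/(1-t)^n$ is the product of $\bigl((1-ct)_+/(1-t)\bigr)^n$ and the survival functions of the further teams. Since $c\ge1$, it is nonincreasing. It is also continuous and nonnegative, with $\rho(0)=1$. Write
\[
\int_0^1g(t)R(t)\ud t
=\rho(t_0)\int_0^1g(t)(1-t)^n\ud t
+\int_0^1g(t)\bigl(\rho(t)-\rho(t_0)\bigr)(1-t)^n\ud t .
\]
The last integrand is nonnegative by Lemma~\ref{lem:cross}. If $\rho(t_0)>0$, the first term is positive by Lemma~\ref{lem:three}. If $\rho(t_0)=0$, the last integrand is positive for small $t>0$. In both cases the change is positive.
\end{proof}

\subsection{Equilibrium Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
We use two simple facts. Since $\x\ne(1/2,1/2)$, only player $m$ can have a share of $1/2$ or more. Also, when there are exactly two teams, Theorem~\ref{thm:matthew} shows that a team's efficiency is below, equal to, or above $1$ according as its share is below, equal to, or above $1/2$.

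\medskip
We first check that the listed profiles are equilibria. In (E0), no deviation changes the teams. In (E1), a deviator ends up alone with a share of at most $1/2$, so his efficiency goes from $1$ to at most $1$. In (E2), player $m$ can change the teams only by joining the pool, which takes his efficiency from at least $1$ to $1$. A player $i<m$ who deviates from (E2) ends up alone. If $m=2$, this changes nothing. If $m\ge3$, he is strictly worse off by Lemma~\ref{lem:merge} with $a=x_i$ and $c=x_m$.

\medskip
Now take any profile other than (E0). Let $\Pool$ be a pool of greatest power, where a tie is broken in favor of the pool containing player $m$ if possible. We make the following moves.
\begin{enumerate}
\item The members of all other pools move to $\Pool$, one at a time. Since $\Pool$ remains a strongest pool, Lemma~\ref{lem:transfer} applies to each move. Its exceptional case would require the mover to be player $m$ with $x_m=1/2$, but then his pool would have been chosen as $\Pool$.
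\item While at least two independent players remain, a weakest one joins $\Pool$. He gains by Lemma~\ref{lem:merge}, with another independent player as the third team.
\item Suppose that one independent player $j$ remains. If $x_j\ge1/2$, then $j=m$, and we stop at (E2). Otherwise he joins $\Pool$, which raises his efficiency to $1$.
\item Now everybody is in $\Pool$. If $x_m\le1/2$, we stop at (E1). Otherwise player $m$ switches to $\bot$, which raises his efficiency above $1$, and we stop at (E2).
\end{enumerate}
Every move is a better response. There are at most $m-1$ moves into $\Pool$ and at most one move out of it. If the initial profile is an equilibrium, the sequence must be empty, so that profile is (E1) or (E2).
\end{proof}

\begin{corollary}\label{cor:random}
Let $\x\ne(1/2,1/2)$ and start from any profile other than (E0). As long as better responses exist, let one of them be played, chosen uniformly at random. Then play stops at (E1) or (E2) with probability one.
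\end{corollary}
\begin{proof}
A move into (E0) does not change the teams, so it is never a better response. Play is thus a finite Markov chain on the other profiles. By Theorem~\ref{thm:eq}, its absorbing states are the profiles (E1) and (E2), and one of them is accessible from every state.
\end{proof}

The moves in the proof of Theorem~\ref{thm:eq} do not depend on $n$, and each comparison holds for all $n$. The theorem and its corollary therefore remain true when $n$ is unknown and each player maximizes his expected reward under his own prior on $\{1,2,\dots\}$.

The restriction to pure equilibria is needed. With $m\ge3$ equal players, Lemma~\ref{lem:transfer} shows that choosing a pool is never worse than $\bot$. By symmetry, it is then a mixed equilibrium for everyone to choose a pool uniformly at random.

\section{The Multiple-Round Case}\label{sec:multi}

We now turn to the repeated contest with reinvestment defined in Section~\ref{sec:prelim}.

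\begin{theorem}[Rate of Dominance]\label{thm:dominance}
Fix $m\ge2$, $n\ge1$ and positive initial powers. Almost surely there are a player $W$ and numbers $L_j\in(0,\infty)$ such that, as $k\to\infty$,
\[
x_W(k)\longrightarrow1\qquad\text{and}\qquad
\frac{X_j(k)}{k^{n/(n+1)}}\longrightarrow L_j\quad\text{for all }j\ne W.
\]
Every player is $W$ with positive probability. If the initial shares are fixed and player $i$ has strictly the largest one, then $\Pr[W\ne i]=O(1/S_0)$ as $S_0\to\infty$, uniformly in $n$.
\end{theorem}

The theorem rests on two lemmas, proved in Section~\ref{sec:proofs}. The first shows that luck has only a bounded effect on the logarithm of a player's power. Let $e_i(k)$ be the efficiency of player $i$ at the shares $\x(k)$. Let $\psi=\Gamma'/\Gamma$ be the digamma function. It is increasing on $(0,\infty)$ and satisfies
\[
\psi(z+1)=\psi(z)+\frac1z,\qquad
\psi'(z)=\sum_{r\ge0}\frac1{(z+r)^2}\le\frac1z+\frac1{z^2},\qquad
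\lim_{z\to\infty}(\psi(z)-\ln z)=0 .
\]

\begin{lemma}\label{lem:mart}
The process
\[
M_i(k)=\psi(X_i(k))-\psi(X_i(0))-\sum_{l=0}^{k-1}\frac{e_i(l)}{S_l}
\]
is a martingale with $\sup_k\E[M_i(k)^2]\le\psi'(X_i(0))$. In particular, it converges almost surely.
\end{lemma}

The second lemma shows that two players do not remain nearly tied.

\begin{lemma}\label{lem:tie}
Let $i\ne j$. Almost surely on the event $X_i(k)+X_j(k)\to\infty$,
\[
\liminf_{k\to\infty}\frac{|X_i(k)-X_j(k)|}{X_i(k)+X_j(k)}>0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dominance}]
For $i\ne j$, the integrand for $e_j$ in \eqref{eq:eff} is at most $(1-x_it)^n$, and it is at least $(1-t)^n$ on $[0,1]$. Hence
\begin{equation}\label{eq:sandwich}
\frac n{n+1}\le e_j\le\frac n{(n+1)\,x_i}.
\end{equation}
We argue on the almost sure event where both lemmas apply to all players. Implied constants may depend on the sample path. Note that $\sum_{l<k}1/S_l-\ln k$ converges. By Lemma~\ref{lem:mart} and the lower bound in \eqref{eq:sandwich}, $X_j(k)\to\infty$ for every $j$. Consequently, for every $j$,
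\begin{equation}\label{eq:log}
\ln X_j(k)-\sum_{l<k}\frac{e_j(l)}{S_l}\quad\text{converges to a finite limit.}
\end{equation}

By Lemma~\ref{lem:tie}, $|X_i(k)-X_j(k)|\to\infty$ for all $i\ne j$. Each difference changes by at most $1$ per round, so its sign is eventually constant. Some player $W$ is therefore the strongest from some round on, and then $x_W(k)\ge1/m$. Lemma~\ref{lem:tie} now gives $\liminf_k(x_W(k)-x_j(k))>0$ for all $j\ne W$.

By Theorem~\ref{thm:matthew}, there is a $\delta>0$ such that $e_W(k)-e_j(k)\ge\delta$ for all $j\ne W$ and all large $k$. Then \eqref{eq:log} gives $\ln(X_W(k)/X_j(k))\ge\delta\ln k-O(1)$, and so $1-x_W(k)=O(k^{-\delta})$. Substituting this into \eqref{eq:sandwich} with $i=W$, we get
\[
e_j(k)=\frac n{n+1}+O(k^{-\delta})\qquad(j\ne W).
\]
The errors are summable after division by $S_k$. By \eqref{eq:log}, $\ln X_j(k)-\frac n{n+1}\ln k$ has a finite limit, which proves the first assertion.

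\medskip
Next suppose that player $i$ is initially strictly the strongest, and put $\Delta_j=\psi(X_i(0))-\psi(X_j(0))>0$ for $j\ne i$. If $W\ne i$, there is a first time $k$ at which $X_j(k)\ge X_i(k)$ for some $j\ne i$. For $l<k$ we have $e_i(l)\ge e_j(l)$, and therefore $M_j(k)-M_i(k)\ge\Delta_j$. Doob's maximal inequality and Lemma~\ref{lem:mart} give
\[
\Pr[W\ne i]\le\sum_{j\ne i}\frac{2\psi'(X_i(0))+2\psi'(X_j(0))}{\Delta_j^2}.
\]
This bound does not involve $n$. For fixed initial shares it is $O(1/S_0)$, because $\Delta_j\to\ln(x_i(0)/x_j(0))>0$. It also tends to zero when $X_i(0)\to\infty$ with the other powers fixed. Any player can open with an arbitrarily long run of wins with positive probability, so by the Markov property he is $W$ with positive probability.
\end{proof}

Dominance is slow when solutions are plentiful. The conditional mean of $x_i(k+1)-x_i(k)$ is $(p_i(k)-x_i(k))/S_{k+1}$, where $p_i(k)$ is the current winning probability. Theorem~\ref{thm:gap}(a) thus gives
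\[
\bigl|\E[x_i(k)]-x_i(0)\bigr|\le\frac4{27n}\ln\frac{S_k}{S_0}.
\]
Moving an expected share by $\epsilon$ requires the total power to grow by a factor of at least $e^{27n\epsilon/4}$.

\section{Missing Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Clearly $g<0$ on $[1/(1+b),1)$. If $n=1$, then $g(t)=bt$ for $t<1/(1+b)$, and we take $t_0=1/(1+b)$.

Let $n\ge2$. On $(0,1/(1+b))$, the function $g$ has the sign of
\begin{align*}
\ell(t)&=(n-1)\ln\bigl(1-(1+b)t\bigr)-(n-1)\ln(1-t)-n\ln(1-bt)\\
&=bt-\sum_{k\ge2}\frac{(n-1)\bigl((1+b)^k-1\bigr)-nb^k}{k}\,t^k .
\end{align*}
Every coefficient in the last sum is positive, because $(1+b)^k-1\ge2b>2b^k$ and $2(n-1)\ge n$. Hence $\ell(t)/t$ is strictly decreasing. It tends to $b$ as $t\to0$ and to $-\infty$ as $t\to1/(1+b)$. Take $t_0$ to be its unique zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
We compare the contests before and after the merger at equal survival probabilities, which removes the dependence on $n$. Put
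\[
\pi_1(t)=\bigl(1-(1+b)t\bigr)(1-t),\qquad \pi_2(\tau)=(1-\tau)^2(1-b\tau).
\]
These functions decrease strictly from $1$ to $0$ on $[0,1/(1+b)]$ and $[0,1]$, respectively. We must show that $I_1>I_2$, where
\[
I_1=n\int_0^{1/(1+b)}\frac{\pi_1(t)^n}{1-(1+b)t}\ud t,\qquad
I_2=n\int_0^1\frac{\pi_2(\tau)^n}{1-\tau}\ud\tau .
\]
For $y\in(0,1)$, define $t$ and $\tau$ in these intervals by $\pi_1(t)=\pi_2(\tau)=y$, and let
\[
r=\frac{(1-b)\tau}{1-b\tau},\qquad\text{so that}\qquad 0<r<\tau<1
\quad\text{and}\quad 1-\tau=(1-r)(1-b\tau).
\]
Logarithmic differentiation gives the positive quantities
\begin{align*}
-\bigl(1-(1+b)t\bigr)\frac{\pi_1'(t)}{\pi_1(t)}&=1+b+\frac{1-(1+b)t}{1-t}=2+b-\frac{bt}{1-t},\\
-(1-\tau)\frac{\pi_2'(\tau)}{\pi_2(\tau)}&=2+\frac{b(1-\tau)}{1-b\tau}=2+b-br .
\end{align*}
Changing the variable to $y$ in both integrals, we obtain
\[
I_1=\int_0^1\frac{ny^{n-1}\ud y}{2+b-bt/(1-t)},\qquad
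I_2=\int_0^1\frac{ny^{n-1}\ud y}{2+b-br}.
\]
It suffices to prove that $t/(1-t)>r$ for every $y$, that is, $t>t^*$ for $t^*=r/(1+r)$. We have $t^*<1/2<1/(1+b)$ and
\[
\pi_1(t)=\pi_2(\tau)=(1-r)^2(1-b\tau)^3<\frac{1-br}{(1+r)^2}=\pi_1(t^*),
\]
where we used $1-r<1/(1+r)$ and $(1-b\tau)^3<1-b\tau<1-br$. Since $\pi_1$ is decreasing, $t>t^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
Let $\xi_k$ be the indicator that player $i$ wins round $k+1$. Then $\psi(X_i(k+1))-\psi(X_i(k))=\xi_k/X_i(k)$. Given the first $k$ rounds, this has mean $x_i(k)e_i(k)/X_i(k)=e_i(k)/S_k$, so $M_i$ is a martingale. Its increments are orthogonal, and a conditional variance is at most the conditional second moment. Thus
\[
\E[M_i(k)^2]\le\E\Bigl[\sum_{l<k}\frac{\xi_l}{X_i(l)^2}\Bigr]
\le\sum_{r\ge0}\frac1{(X_i(0)+r)^2}=\psi'(X_i(0)).
\]
The second inequality holds because player $i$ wins at most once at each value of his power. Convergence follows from boundedness in $L^2$.
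\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tie}]
We compare the pair with a classical P\'olya urn, in which one of two colors is drawn with probability proportional to its weight and that weight increases by $1$. If the initial weights are reals $\alpha,\beta>0$, the fraction of the first color converges almost surely to a $\mathrm{Beta}(\alpha,\beta)$ random variable \citep{blackwell}.

Let $D_r$ be the value of $X_i-X_j$ after $r$ rounds have been won by $i$ or $j$. At that point $X_i+X_j$ equals $\sigma_r=X_i(0)+X_j(0)+r$. Call the stronger of the two players the leader, with ties resolved in favor of $i$. By Theorem~\ref{thm:matthew}, given the past and given that one of the two wins the current round, the leader wins it with probability at least $\frac12+|D_r|/(2\sigma_r)$.

Generate the process as follows. Let $V_0,V_1,\dots$ be independent and uniform on $[0,1]$. In each round, use separate randomness to decide whether the pair wins and, if it does not, who does. At the $(r+1)$-st win of the pair, let the leader win exactly when $V_r$ is at most his conditional winning probability. Run the urn from the weights $X_i(0),X_j(0)$ with the same variables. That is, if its weight difference after $r$ draws is $D'_r$, its leader is drawn exactly when $V_r\le\frac12+|D'_r|/(2\sigma_r)$.

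We show by induction that $|D_r|\ge|D'_r|$. Equality holds for $r=0$. If the leader of the pair wins, then $|D_{r+1}|=|D_r|+1\ge|D'_{r+1}|$. If he loses, then by the induction hypothesis the leader of the urn loses too, and
\[
D_{r+1}^2-(D'_{r+1})^2=(|D_r|-1)^2-(|D'_r|-1)^2
=\bigl(|D_r|-|D'_r|\bigr)\bigl(|D_r|+|D'_r|-2\bigr).
\]
Both sequences start at the same value and move by $\pm1$, so $D_r-D'_r$ is an even integer. Hence either $D_r=D'_r$ or $|D_r|+|D'_r|\ge2$. In both cases the product is nonnegative, which completes the induction.

If the pair wins infinitely often, it follows that $\liminf_r|D_r|/\sigma_r\ge|2B-1|$, where $B$ is the limiting fraction of the urn. As $B$ has a density, $|2B-1|>0$ almost surely.
\end{proof}

\end{document}
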